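# The Economy of Intervention

Claude

*Autonomous unpublished manuscript*

**Abstract**

Korb and Nyberg (2006) showed that imperfect interventions on all $n$ variables of a linear path model single out the true model, faithful or not. We reach the same conclusion with a number of interventions governed by the structure of the system rather than its size. Let $\tau$ be the least number of variables that meet every arc of the true graph's transitive reduction, and let $\kappa$ be the number of variables whose influence on some descendant cancels exactly. Every reliable method must intervene on at least $\tau$ variables. We give an adaptive method that always finds the true model, using at most $3\tau$ interventions when $\kappa=0$ and at most $6(\tau+\kappa)$ in general. The factor 3 is optimal for deterministic methods, and the linear dependence on $\kappa$ is unavoidable. The method also applies to discrete Bayesian networks.

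**Keywords:** Causal discovery, faithfulness, imperfect intervention, adaptive experiments, competitive ratio, underdetermination.

## 1 Introduction

Most causal discovery algorithms assume faithfulness: that the only independencies in a system are those forced by its graph. Cartwright (2001) objects that the assumption can fail systematically, as it does when one causal path is designed to offset another. Korb and Nyberg (2006) answered that experiment makes the assumption unnecessary. Once every variable has an intervention of its own, even a weak one, only one plausible model fits the data.

That answer requires as many experiments as there are variables. Here we ask how many are needed for the particular system under study, and whether an experimenter who does not know the system can come close to that number.

We retain Korb and Nyberg's idealizations. The truth is a directed acyclic graph (dag) without latent variables, distributions are known exactly, and each intervention is exogenous and has one known target. We treat both linear Gaussian path models and strictly positive discrete networks.

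## 2 Faithfulness and Economy

The result to be strengthened can be put as follows.

**Korb–Nyberg Theorem 3** *Two linear path models with nonzero coefficients, the same distribution and different graphs have different distributions once an intervention variable is attached to each of their $n$ variables.*

Their Theorems 5 and 6 deduce that the truth is the only plausible model of the augmented system. Nyberg and Korb (2006) extended the analysis to discrete networks.

Recent identification results also intervene nearly everywhere. Mazaheri et al. (2026) allow cancelling paths and need only changes in marginal distributions, but they begin with perfect interventions on all $n$ variables and continue with up to $O(n^2)$ joint ones. Hou et al. (2026) allow latent variables and selection, with one intervention per variable. Li (2026) allows correlated errors in linear models. He reduces the certification of selected arcs, in the absence of cancellation, to a vertex cover problem, while the whole graph needs at least $n-1$ targets in his setting.

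More is known about economy when faithfulness is granted. The worst case is then $n-1$ single-variable experiments (Eberhardt et al., 2006). Squires et al. (2020) compared the cost of discovering a graph with the cost of confirming a correct guess about it. Choo et al. (2022) showed that confirmation requires exactly a vertex cover of the arcs whose reversal preserves Markov equivalence. They also showed that discovery costs at most $O(\log n)$ times as much, and that this factor is tight. These methods orient a skeleton read from observational data, so they can return the wrong graph when faithfulness fails.

We would like a method that is right about every system and also satisfies:

**Principle 1 (Economy)** *Discovering the true model takes at most a constant multiple of the interventions needed to confirm it.*

Consider Hesslow's (1976) example, in which *Pill* acts on *Thrombosis* both directly and through *Pregnancy*, and suppose the two paths balance. One intervention, on *Pregnancy*, is enough. It shows that *Pill* is a parent of *Pregnancy* and that *Thrombosis* lies downstream. This fixes the causal order, and regression supplies the remaining arc.

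*Pregnancy* is the right target because it touches each arc that has no longer path running beside it. We shall see that any sufficient set of targets must touch all such arcs. The least size $\tau$ of such a set can be far below $n$. If a few regulators drive thousands of terminal variables, then $\tau$ is at most the number of regulators. The difficulty is that these arcs belong to the unknown graph, and without faithfulness observation does not even reveal its skeleton.

We show that Principle 1 nevertheless holds, with best constant 3, for all systems in which no effect cancels. The method is not told whether effects cancel. When they do, it is still correct, and its cost stays within a constant factor of the best possible bound in terms of $\tau$ and the number of cancelling variables. To our knowledge, no earlier method that dispenses with faithfulness has a guarantee of this kind.

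There is no conflict with the logarithmic lower bound of Choo et al. Confirmation costs more when unfaithful rivals must also be excluded: for a directed path it takes $\lfloor n/2\rfloor$ interventions instead of one.

Several ingredients are borrowed. Reading a variable's parents from an intervention on it is in essence Korb and Nyberg's test, and reading descendants from changed marginals goes back to Tian and Pearl (2001). Bello and Honorio (2018) and Mazaheri et al. (2026) use such changes to recover the transitive reduction or closure. The lower bound $\tau$ is a simple application of arc reversal (Chickering, 1995), parallel to the argument of Choo et al. Our accounting follows the witness set method of Bruce et al. (2005), which queries in batches that must overlap every sufficient set; see also Halldórsson and de Lima (2019). What is new is a way to find such batches in an unknown and possibly unfaithful graph, together with the matching lower bounds.

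## 3 Definitions

Let $V$ be a set of $n$ variables. We write $\mathrm{pa}(v)$ for the parents of $v$ in the true dag, and $u\prec v$ when $u$ is a proper ancestor of $v$. Descendants are also proper.

**Definition 1 (Model)** *A model is a dag on $V$, with a distribution $P$ generated in one of two ways.*

- *In a **linear** model, $v=\sum_{u\in \mathrm{pa}(v)}b_{vu}u+\varepsilon_v$. Every $b_{vu}$ is nonzero, and the errors are independent centered Gaussians with variances $\sigma_v^2>0$.*
- *In a **discrete** model, $v$ has finitely many states, $r_v\ge2$ in number, and $P=\prod_v P(v\mid \mathrm{pa}(v))$ is strictly positive. Every table $P(v\mid\mathrm{pa}(v))$ depends on each of the parents.*

The conditions on parents exclude only idle arcs, which Korb and Nyberg call Type I implausible. Paths may cancel freely.

**Definition 2 (Probe)** *To **probe** $v$ is to learn the distribution $P^v$ that results from intervening on $v$ alone. In a linear model the intervention adds a constant $\delta_v\neq0$ to the equation for $v$. In a discrete model it overrides $v$, with probability $\lambda_v\in(0,1]$, by a uniformly random state.*

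The strengths $\delta_v$ and $\lambda_v$ are fixed in advance and may be arbitrarily small. Our method does not use their values.

**Definition 3 (Reliability)** *A **method** is given $P$, probes variables one at a time in light of the earlier outcomes, and returns a dag. It is **reliable** if it returns the true dag for every model of the kind considered, linear or discrete. Its **cost** is the number of variables probed.*

Methods are deterministic unless we say otherwise. The dag and $P$ together determine all the parameters.

**Definition 4 (Cover)** *An arc $u\to v$ is **immediate** if it is the only directed path from $u$ to $v$. A **cover** is a set containing an endpoint of every immediate arc. The least size of a cover is $\tau$.*

The immediate arcs form the transitive reduction of the dag.

**Definition 5 (Response)** *A variable $w\ne v$ **responds** to $v$ if its marginal distributions under $P^v$ and $P$ differ. The set of such variables is $R(v)$.*

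Only descendants can respond. In a linear model, $w$ responds to $v$ exactly when the total effect $T_{wv}$ is nonzero. Here $T_{wv}$ is the sum, over directed paths from $v$ to $w$, of the products of the coefficients.

**Definition 6 (Masking)** *A variable $v$ is **masked** if*

1. *some descendant of $v$ does not respond to $v$, or*
2. *$v$ has a parent $y$ to which neither $v$ nor any other parent of $v$ responds.*

*The number of masked variables is $\kappa$.*

The second clause never applies in a linear model, because
$$T_{vy}=b_{vy}+\sum_{z\in\mathrm{pa}(v)\setminus\{y\}}b_{vz}T_{zy}$$
and $b_{vy}\ne0$. So in that case $\kappa$ counts the variables whose effect on some descendant cancels. The Hesslow model has $\tau=\kappa=1$. The condition $\kappa=0$ is a form of the interventional faithfulness of Chevalley et al. (2025). For us it affects only the cost of discovery.

Finally, for $B\subseteq W\subseteq V\setminus\{v\}$, write $v\perp W\mid B$ when $v$ is independent of $W\setminus B$ given $B$ under $P$. We use the usual rules of decomposition, weak union and contraction, and three standard facts about positive distributions (Pearl, 1988, ch. 3).

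- **(F1)** Among the sets $B\subseteq W$ with $v\perp W\mid B$, one is contained in all the others. We call it $\mathrm{bd}(v,W)$.
- **(F2)** Take any ordering of $V$, and give each $v$ the parents $\mathrm{bd}(v,W)$, where $W$ is its set of predecessors. The result is a model of the same kind with distribution $P$.
- **(F3)** If $W$ contains $\mathrm{pa}(v)$ and no descendant of $v$, then $\mathrm{bd}(v,W)=\mathrm{pa}(v)$, and $v\perp W\mid B$ whenever $\mathrm{pa}(v)\subseteq B\subseteq W$. In particular, (F2) recovers a model from any of its topological orders.

## 4 Results

We start with four elementary propositions.

**Proposition 1** *Given $P$, a probe of $v$ determines $\mathrm{pa}(v)$ and $R(v)$. Conversely, two models of the same kind that agree on $P$ and on $\mathrm{pa}(v)$ agree on $P^v$.*

*Proof.* Only the factor for $v$ changes. So the density ratio $P^v/P$ is
$$\exp\left(\frac{\delta_v\left(v-\sum_u b_{vu}u\right)}{\sigma_v^2}-\frac{\delta_v^2}{2\sigma_v^2}\right)\qquad\text{or}\qquad 1-\lambda_v+\frac{\lambda_v}{r_v\,P(v\mid\mathrm{pa}(v))}.$$
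In both cases, the variables other than $v$ on which the ratio depends are exactly the parents of $v$. The ratio is also determined by $P$ and $\mathrm{pa}(v)$. The set $R(v)$ is read from the marginals. □

**Proposition 2** *On every model, a reliable method probes a cover, and so costs at least $\tau$. Conversely, if the true model is linear or has $\kappa=0$, then probing any cover excludes every other model.*

*Proof.* Suppose $u\to v$ is immediate and neither end is probed. List the ancestors of $v$ other than $u$, then $u$, then $v$, then the remaining variables, with each group in topological order. Since the arc is immediate, this is a topological order of the dag.

Exchange $u$ and $v$ and apply (F2). The new model lacks the arc $u\to v$, while every variable other than $u$ and $v$ keeps its parents. By Proposition 1 the method sees the same outcomes on both models, so it errs on one of them.

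For the converse, let a model $N$ agree with the truth on $P$ and on the probes of a cover. Let $u\to v$ be an immediate arc of the truth. If $v$ is probed, then $u$ is a parent of $v$ in $N$. If $u$ is probed, then $v$ responds, because $T_{vu}=b_{vu}\neq0$ or because $\kappa=0$. So $v$ is a descendant of $u$ in $N$ in either case.

Every true ancestral relation is realized by a path of immediate arcs. Hence a topological order of $N$ is also one of the truth, and the two models coincide by (F3). □

**Proposition 3** *For each dag, $\kappa=0$ for almost all parameter values. Every faithful linear model has $\kappa=0$.*

*Proof.* If the first clause of Definition 6 applies to no variable, neither does the second. So it suffices to show that $w$ responds to $v$ whenever $v\prec w$.

In the linear case, $T_{wv}$ is a nonzero polynomial in the coefficients. Also $\sigma_v^2T_{wv}=\mathrm{Cov}(w,v\mid\mathrm{pa}(v))$, which is nonzero under faithfulness.

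In the discrete case, $P^v(w=1)-P(w=1)$ is a polynomial in the table entries. It is nonzero at a boundary point where $v$ is always in state 1 and each later variable on a fixed path from $v$ to $w$ is in state 1 exactly when its predecessor is. So it vanishes only on a set of measure zero. □

The next proposition shows why targets must be chosen adaptively.

**Proposition 4** *Let $P$ be the distribution of a linear model, and suppose the graph joining its correlated pairs is connected. A fixed set of probes that identifies every linear model with distribution $P$ has at least $n-1$ members.*

*Proof.* Suppose $u$ and $v$ are omitted. Take a shortest path $u=v_0,\dots,v_k=v$ in that graph, and let $W$ be its interior. The covariance submatrix with rows $v_0,\dots,v_{k-1}$ and columns $v_1,\dots,v_k$ is triangular with nonzero diagonal. Its determinant is $\pm\det\mathrm{Cov}(W)\cdot\mathrm{Cov}(u,v\mid W)$, so $u$ and $v$ are dependent given $W$.

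By (F2), the orders $(W,u,v,\dots)$ and $(W,v,u,\dots)$ give different models in which all other variables have the same parents. By Proposition 1 the probes do not separate them. □

We come now to the main result.

**Theorem 1 (Economical Identification)** *There is a reliable method, for linear and for discrete models, whose cost is*

1. *at most $\min\{3\tau,\ n-1\}$ on every model with $\kappa=0$, and*
2. *at most $\min\{6(\tau+\kappa),\ n-1\}$ on every model.*

*It needs no knowledge of $\tau$ or $\kappa$. Besides reading $\mathrm{pa}(v)$ and $R(v)$ from each probe, it uses $O(n^4)$ conditional independence tests on $P$ and polynomial computation.*

The method and its analysis are given in the Appendix.

Theorem 1 contains Korb and Nyberg's distinguishability theorem. Any rival that agrees with the truth on $P$ and on the chosen probes leads the method to the same output, and so is the truth. Their uniqueness conclusion therefore holds with intervention variables attached only to the chosen targets. For example, suppose all arcs of a linear model leave a set of $r$ regulators, whose identity is unknown. Then $3r$ interventions suffice if nothing cancels, and $12r$ suffice whatever the coefficients, however large $n$ is.

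The next two theorems show that little room remains for improvement.

**Theorem 2 (The Factor 3 Is Optimal)** *For every reliable method and every $t\ge1$, there is a linear model with $\tau=t$ and $\kappa=0$ on which the method costs at least $3t$.*

*Proof.* Place four variables on a cycle. Give them the centered Gaussian distribution whose inverse covariance matrix has 3 on the diagonal, $-1$ for neighbors and 0 for opposite pairs.

Choose any of the four variables, $c$. Let $p$ be opposite to it, and let $q,q'$ be its neighbors. The order $(p,c,q,q')$ gives a model $M_c$:
$$p=\varepsilon_p,\qquad c=\tfrac27p+\varepsilon_c,\qquad q=\tfrac13(p+c)+\varepsilon_q,\qquad q'=\tfrac13(p+c)+\varepsilon_{q'}.$$
All coefficients are greater than zero, so $\kappa=0$. The immediate arcs are $p\to c$, $c\to q$ and $c\to q'$. Thus $\tau=1$, and the only cover omitting $c$ has three members.

Take $t$ independent blocks of this kind, and answer the probes within each block as follows. At the first probe, of $v$ say, answer as though the parents of $v$ were its two neighbors. This agrees with $M_c$ for both neighbors $c$ of $v$. When a second variable is probed, at least one of these neighbors is still unprobed. Fix it as $c$, and answer according to $M_c$ from then on. If there is no second probe, fix either neighbor; if there is no first, fix any $c$.

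By Proposition 1, all the answers are those of a single model, which has $\tau=t$ and $\kappa=0$. By Proposition 2, the method probes a cover of each block. Its first two probes in the block miss $c$, so it makes at least three there. □

**Theorem 3 (The Cost of Cancellation)** *For every reliable method and every $m\ge2$, there is a linear model with $n=2m$, $\tau=2$ and $\kappa=m-1$ on which the method costs at least $m$. For a randomized method that never errs, there is such a model on which the expected cost is at least $(m+1)/2$.*

*Proof.* Let $x_1,\dots,x_m,e_1,\dots,e_m$ be independent standard Gaussians. Let $N_0$ be the model on the $x_i$ and $y_j$ given by
$$y_j=\sum_i x_i+e_j\qquad(j=1,\dots,m).$$
All of its arcs are immediate.

Obtain $N_j$ by reversing $x_j\to y_j$. That is, replace the equations for these two variables with
$$y_j=\sum_{i\ne j}x_i+\eta,\qquad x_j=\tfrac12y_j-\tfrac12\sum_{i\ne j}x_i+\eta',$$
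where $\eta=x_j+e_j$ and $\eta'=(x_j-e_j)/2$. These errors are independent of each other and of the remaining errors. So $N_j$ is a model with the same distribution as $N_0$.

The immediate arcs of $N_j$ are $x_i\to y_j$, $y_j\to x_j$ and $x_j\to y_i$, for $i\ne j$. Hence $\tau=2$. Each $x_i$ with $i\neq j$ has total effect $\frac12-\frac12=0$ on $x_j$. All paths from the other variables have only positive coefficients. Hence $\kappa=m-1$.

Run the method on $N_0$. By Proposition 2 it probes a member of each pair $\{x_j,y_j\}$, for the first time at step $t_j$, say. By Proposition 1, probes outside this pair have the same outcomes under $N_0$ and $N_j$. So the method costs at least $t_j$ on $N_j$.

The $t_j$ are distinct positive integers. Their maximum is therefore at least $m$, and their mean is at least $(m+1)/2$. Taking expectations of the mean gives the randomized claim. □

Let $Q(t,k)$ be the least worst-case cost of a reliable method over linear models, of all sizes, with $\tau\le t$ and $\kappa\le k$.

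**Corollary 1** *$Q(t,0)=3t$ for all $t\ge1$. For $t\ge2$ and all $k\ge0$,*
$$\tfrac34(t+k)\le Q(t,k)\le6(t+k).$$

*Proof.* The upper bounds are Theorem 1. Theorem 2 gives $Q(t,k)\ge3t$. For $t\geq2$, Theorem 3 gives $Q(t,k)\ge k$. Finally, $\max\{3t,k\}\ge\frac14(3t)+\frac34k$. □

We can now assess Principle 1. Theorem 3 refutes it in full generality, since a model that two interventions would confirm may take $n/2$ to discover. In linear models, cancellation adds nothing to the cost of confirming a given graph, but it can hide the targets that would confirm it. What Theorems 1 and 2 establish is:

**Principle 1′ (Economy)** *A method that assumes nothing about faithfulness can discover every system without masking using at most three times the interventions needed to confirm it. No deterministic method guarantees a smaller multiple.*

We have not determined the best constants when $\kappa>0$, or the best randomized factor when $\kappa=0$. Theorems 2 and 3 are proved for linear models only. The models in Theorem 2 have no masking but are unfaithful, since $p$ and $c$ are independent given $q$ and $q'$. A smaller factor may therefore be attainable on fully faithful systems.

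## Appendix

This appendix proves Theorem 1. The argument is the same for linear and discrete models.

### The known order

The method works in rounds. At the start of a round, call a variable **old** if it has been probed and **fresh** otherwise. For each old $s$, draw an arrow from every parent of $s$ to $s$, and from $s$ to every member of $R(s)$. Write $u<v$ if a nonempty path of drawn arrows leads from $u$ to $v$, and put $A(v)=\{u:u<v\}$.

Then $u<v$ implies $u\prec v$, and every drawn arrow has an old endpoint. *The relation $<$ and the labels old and fresh stay fixed throughout the round, even as further variables are probed.* The words maximal and minimal refer to $<$ unless we specify $\prec$.

A set $W$ is **lower** if $A(v)\subseteq W$ for all $v\in W$. A lower set is **settled** if
$$v\perp\{w\in W: v\not\le w\}\mid A(v)\qquad\text{for every }v\in W.$$
Lower subsets of a settled set are settled, by decomposition. Part (a) below is the familiar passage from the ordered to the local Markov property (cf. Lauritzen et al., 1990).

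**Lemma 1**

(a) *Let $u$ be maximal in a lower set $W$, and suppose $W\setminus\{u\}$ is settled. Then $W$ is settled if and only if $u\perp W\setminus\{u\}\mid A(u)$.*

(b) *If a settled set contains $v$ and all its true ancestors, then $\mathrm{pa}(v)\subseteq A(v)$ and $\mathrm{pa}(v)=\mathrm{bd}(v,A(v))$.*

*Proof.* (a) The stated independence is the requirement on $u$ itself. Assume it, and take $v\in W\setminus\{u\}$. If $v<u$, the requirement on $v$ is the same in $W$ as in $W\setminus\{u\}$.

Otherwise the set $Z=\{w\in W\setminus\{u\}:v\not\le w\}$ contains $A(u)$. By decomposition and weak union, $u$ and $v$ are independent given $Z$. Since $v\perp Z\mid A(v)$, contraction gives $v\perp Z\cup\{u\}\mid A(v)$.

(b) Let $Z$ be the set of true ancestors of $v$. It contains $A(v)$ and no $w\ge v$, so $v\perp Z\mid A(v)$. By (F3) and (F1), $\mathrm{pa}(v)=\mathrm{bd}(v,Z)\subseteq A(v)$. Now apply (F3) to $A(v)$. □

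By (a), we can decide whether a lower set $W$ is settled with at most $|W|$ independence tests, adding its elements in an order compatible with $<$.

**Lemma 2** *Let $D$ be a lower set, and suppose $a<d$ for no $d\in D$. If $D$ contains a descendant of $a$, then it contains a fresh one.*

*Proof.* Let $z$ be $\prec$-minimal among the descendants of $a$ in $D$. Some parent $p$ of $z$ is either $a$ or a descendant of $a$. If $z$ were old, then $p<z$, and so $p\in D$. The case $p=a$ contradicts the hypothesis, and the other case contradicts the choice of $z$. □

Once $x$ has been probed, we can compute
$$Y(x)=\{y\in\mathrm{pa}(x): y\text{ is fresh and maximal in }\mathrm{pa}(x)\cup\{x\}\}.$$
No two members of $Y(x)$ are related by $<$, and no member $y$ satisfies $y<x$.

**Lemma 3** *If $x$ is not masked, then each parent $z$ of $x$ satisfies $z<x$, or $z\le y$ for some $y\in Y(x)$.*

*Proof.* Choose $y\ge z$ maximal in $\mathrm{pa}(x)\cup\{x\}$. If $y=x$, then $z<x$. Otherwise, since $x$ is not masked, some member $w$ of $\mathrm{pa}(x)\cup\{x\}$ responds to $y$. If $y$ were old we would have $y<w$, contrary to maximality. So $y\in Y(x)$. □

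### The method

A round has three steps. Unspecified choices are made by any fixed rule.

1. If $V$ is settled, return the dag with parent sets $\mathrm{bd}(v,A(v))$.
2. List $V$ by nondecreasing $|A(v)|$, so that every initial segment is lower. Let $W_0$ be the shortest unsettled initial segment. Starting from $W_0$, repeatedly delete a maximal element whose deletion leaves the set unsettled, until there is none. Call the result $W$. Probe a fresh maximal element $u$ of $W$.
3. If $Y(u)$ is nonempty, probe some $a\in Y(u)$ and call $\mathrm{Link}(a,u)$. Otherwise, if some fresh $b\in W$ responds to $u$, probe $b$ and call $\mathrm{Link}(u,b)$. Otherwise end the round.

Call a pair $(a,b)$ **open** if both variables are fresh, both have been probed in this round, $a\prec b$, and $a\not<b$. Either pair in Step 3 is open. The subroutine takes an open pair and looks for a path between its ends.

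**Link$(a,b)$**

- **L1.** Choose a minimal element $x$ of $\{b\}\cup\{z\in R(a): z\text{ is fresh and }z<b\}$. If $x\ne b$, probe $x$.
- **L2.** Put $y_0=a$. For $i=0,1,\dots$, as long as $R(y_i)\cap Y(x)$ is nonempty, choose $y_{i+1}$ from it and probe $y_{i+1}$. Let $y_k$ be the last variable reached, where $k\ge0$.
- **L3.** Call $\mathrm{Link}(y_i,y_{i+1})$ for $1\le i<k$. Also call $\mathrm{Link}(a,y_1)$, provided that $k\ge1$, that $a\not<y_1$, and that no parent of $x$ responds to $y_k$.

**Lemma 4** *In Step 2, $W$ has a fresh maximal element. If the round ends after probing only $u$, then $u$ is masked.*

*Proof.* Let $w$ be any maximal element of $W$. Then $W\setminus\{w\}$ is settled and $W$ is not. By Lemma 1(a), the independence $w\perp W\setminus\{w\}\mid A(w)$ fails. So by (F3),
$$\mathrm{pa}(w)\not\subseteq A(w),\quad\text{or}\quad W\text{ contains a descendant of }w.\tag{$*$}$$
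A $\prec$-maximal element $w$ of $W$ is maximal and has no descendant in $W$. Hence $\mathrm{pa}(w)\not\subseteq A(w)$, and $w$ must be fresh.

Now suppose $u$ is not masked and $Y(u)$ is empty. Lemma 3 gives $\mathrm{pa}(u)\subseteq A(u)$. By $(*)$ and Lemma 2, $W$ contains a fresh descendant of $u$. That descendant responds to $u$, so the round continues. □

**Lemma 5** *Every call of Link is made on an open pair, and the recursion terminates. The variables probed in the round are distinct and fresh. They form a $\prec$-chain whose ends are the arguments of the first call.*

*Proof.* In a call on an open pair we have
$$a=y_0\prec y_1\prec\dots\prec y_k\prec x\preceq b,$$
and all these variables are fresh. For $1\le i<k$, the pair $(y_i,y_{i+1})$ is open because both its members lie in $Y(x)$. The pair $(a,y_1)$ is passed on only when it is open.

Inductively, the variables probed so far in the round form a chain, in which $a$ and $b$ are consecutive when their call begins. The call inserts variables strictly between them, so these have not been probed before. Its subcalls work on distinct consecutive pairs of the enlarged chain. A call makes no more subcalls than it makes probes, so there are at most $n$ calls in all. □

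**Lemma 6** *Suppose that, in a call of Link, none of $a,y_k,x$ is masked. Then no parent of $x$ is a descendant of $y_k$, and $y_k\to x$ is an immediate arc.*

*Proof.* We first show that $A(x)$ contains no descendant of $a$. The set $A(x)$ is lower. No $d\in A(x)$ has $a<d$, since that would give $a<x\le b$. So if $A(x)$ contained a descendant of $a$, Lemma 2 would supply a fresh one, $z$. Then $z\in R(a)$ and $z<x\le b$, contradicting the choice of $x$.

Suppose now that a parent $z$ of $x$ is a descendant of $y_k$. It is then a descendant of $a$, so $z\not<x$. By Lemma 3, $z\le y$ for some $y\in Y(x)$. This $y$ is a descendant of $y_k$, and so responds to $y_k$. That contradicts the stopping rule in L2.

Since $y_k\prec x$, the only directed path from $y_k$ to $x$ must be a single arc. □

### Proof of Theorem 1

**Reliability.** By Lemmas 4 and 5, every round but the last terminates after probing at least one fresh variable. So the method eventually stops in Step 1. Its output is then the true dag, by Lemma 1(b).

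There are at most $n+1$ rounds. In each, Step 2 decides whether $O(n^2)$ sets are settled, at a cost of at most $n$ tests each. The final boundaries take $O(n^2)$ tests, by testing each member of $A(v)$ against $v$ given the others. This gives $O(n^4)$ tests in all, and the remaining computation is polynomial.

To obtain the bound $n-1$, interrupt the method if it ever completes $n-1$ probes. The conditional distributions of those variables given their parents are then known. Dividing the density of $P$ by their product gives the last factor, and hence the last parent set. This interruption can only lower the cost, so we ignore it below.

**Case 1: $\kappa=0$.** By Lemma 4, every round but the last calls Link. Let $(a,b)$ be the pair in its first call, and note that $b\in W_0$. We claim that no old $s$ satisfies $a\prec s\prec b$.

First, $p\prec z$ implies $A(p)\subseteq A(z)$. If $p$ is old, then $z$ responds to $p$, so $p<z$. If $p$ is fresh and $w<p$, the last arrow on a drawn path from $w$ to $p$ leaves some old variable $s$. Then $s\prec z$, so $z$ responds to $s$, and $w\le s<z$.

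Next, let $\ell$ be the largest value of $|A(v)|$ on $W_0$, and put $D=\{z\in V:|A(z)|<\ell\}$. This is a shorter initial segment than $W_0$, so it is settled. By the previous paragraph, it contains all true ancestors of its members. Lemma 1(b) therefore gives $\mathrm{pa}(z)\subseteq A(z)$ for all $z\in D$. By induction along directed paths, $p\prec z$ implies $p<z$ whenever $z\in D$.

Now suppose $a\prec s\prec b$ with $s$ old. Then $b$ responds to $s$, so $s<b$ and $|A(s)|<|A(b)|\le\ell$. Thus $s\in D$, which gives $a<s<b$. This contradicts the openness of $(a,b)$ and proves the claim.

A drawn path between two fresh variables passes through an old one. So, by the claim, no two members of the round's chain are related by $<$. Hence L1 always selects $x=b$, and the condition $a\not<y_1$ in L3 always holds when $k\ge1$. By Lemma 6, the last condition in L3 also holds, and $y_k\to x$ is immediate.

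Each call therefore passes on every consecutive pair it creates except $(y_k,x)$, which is an immediate arc. It follows that the $q\ge2$ variables probed in the round form a directed path of immediate arcs. This path contains $\lfloor q/2\rfloor$ arcs with no common endpoints. So any cover contains at least $\lfloor q/2\rfloor\ge q/3$ of its variables.

Different rounds probe disjoint sets. Fixing a minimum cover and summing over rounds, we find that the cost is at most $3\tau$.

**Case 2: arbitrary $\kappa$.** Let $C$ be the union of a minimum cover and the set of masked variables, so that $|C|\le\tau+\kappa$. Consider a round that probes $q$ variables, of which $h$ lie in $C$. It suffices to show that $q\le6h$. If $q=1$, this follows from Lemma 4.

Otherwise, call the $q-1$ consecutive pairs of the round's final chain its **links**. A call of Link **keeps** those consecutive pairs of its sequence $a,y_1,\dots,y_k,x,b$ that it does not pass to a subcall. There are at most three:

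- the *middle* pair $(y_k,x)$, which is always kept;
- the *top* pair $(x,b)$, when $x\neq b$;
- the *bottom* pair $(a,y_1)$, when $k\ge1$ and L3 does not pass it on.

Kept pairs are never subdivided. So they are exactly the links, and each link is kept by exactly one call.

We charge each call to one member of $C$. If its middle link meets $C$, charge the call through that link to an endpoint in $C$.

Suppose instead that its middle link misses $C$. Then $y_k$ and $x$ are not masked and are not joined by an immediate arc. Since $y_k\prec x$, some parent of $x$ is a descendant of $y_k$, and so responds to $y_k$. By Lemma 6, $a$ must be masked. In particular $a\ne y_k$, so $k\ge1$. The last condition in L3 fails, so the bottom pair is kept. Charge the call through that link to $a$.

Every call is thus charged through one of its own links to an endpoint of that link. A variable $v$ therefore receives at most two charges, one through the link below it and one through the link above.

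If $v$ receives one charge, the call concerned keeps at most three links. If $v$ receives two, they come from different calls. The charge from below comes through a middle link, since bottom links charge only their lower end. So $v$ is the variable $x$ of that call. That call has no top link, because the link above $v$ is kept by the other call. The two calls together keep at most $2+3=5$ links.

Hence $q-1\le5h$. At least one call was made, so $h\ge1$ and $q\le6h$. Summing over rounds gives a cost of at most $6|C|\le6(\tau+\kappa)$. □

## References

Bello, K. and J. Honorio (2018). Computationally and statistically efficient learning of causal Bayes nets using path queries. In *Advances in Neural Information Processing Systems 31*. arXiv:1706.00754.

Bruce, R., M. Hoffmann, D. Krizanc, and R. Raman (2005). Efficient update strategies for geometric computing with uncertainty. *Theory of Computing Systems 38*, 411–423.

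Cartwright, N. (2001). What is wrong with Bayes nets? *The Monist 84*, 242–264.

Chevalley, M., P. Schwab, and A. Mehrjou (2025). Deriving causal order from single-variable interventions: Guarantees and algorithm. In *International Conference on Learning Representations*.

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. In *11th Conference on Uncertainty in AI*, pp. 87–98.

Choo, D., K. Shiragur, and A. Bhattacharyya (2022). Verification and search algorithms for causal DAGs. In *Advances in Neural Information Processing Systems 35*. arXiv:2206.15374.

Eberhardt, F., C. Glymour, and R. Scheines (2006). N−1 experiments suffice to determine the causal relations among N variables. In *Innovations in Machine Learning*, pp. 97–112. Springer.

Halldórsson, M. M. and M. S. de Lima (2019). Query-competitive sorting with uncertainty. In *Mathematical Foundations of Computer Science*.

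Hesslow, G. (1976). Two notes on the probabilistic approach to causality. *Philosophy of Science 43*, 290–292.

Hou, X., K. Park, and H. Li (2026). Statistical inference for causal discovery under selection and latent variables via single-target interventions. arXiv:2609.28856.

Korb, K. B. and E. Nyberg (2006). The power of intervention. *Minds and Machines 16*, 289–302.

Lauritzen, S. L., A. P. Dawid, B. N. Larsen, and H.-G. Leimer (1990). Independence properties of directed Markov fields. *Networks 20*, 491–505.

Li, P. (2026). Common-DAG support from targeted covariance changes under confounding. arXiv:2611.15052.

Mazaheri, B., J. Zhang, and C. Uhler (2026). Relaxing faithfulness with intervention-only causal discovery. In *42nd Conference on Uncertainty in AI*, PMLR 337, pp. 4441–4456.

Nyberg, E. P. and K. B. Korb (2006). Informative interventions. Technical report, Monash University.

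Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Squires, C., S. Magliacane, K. Greenewald, D. Katz, M. Kocaoglu, and K. Shanmugam (2020). Active structure learning of causal DAGs via directed clique trees. In *Advances in Neural Information Processing Systems 33*. arXiv:2011.00641.

Tian, J. and J. Pearl (2001). Causal discovery from changes. In *17th Conference on Uncertainty in AI*, pp. 512–521.
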